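# Understanding Sampled Recommendation Losses through One Random Subsample

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2024) estimate the probability that a sampled recommendation loss bounds the negative logarithm of a ranking metric. Their theorem covers four losses. Its proof uses five lemmas, a partition of the sample into groups, and a case analysis.

We give a one-paragraph proof for all four losses and both metrics, based on discarding part of the sample at random. The bounds for noise contrastive estimation, negative sampling and importance sampling come out exactly as stated. The bound for scaled cross-entropy is false as printed. We prove a corrected bound for every scaling weight, at least as strong as its authors' later version. For NDCG and integer weights, the same paragraph proves the printed bound for precisely those weights and rank thresholds at which it is valid.

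## 1 Introduction

A recommender with a large catalogue is usually trained on a few sampled items per query, while its quality is measured by the rank of the target among all items. Full cross-entropy always bounds the negative logarithm of Normalized Discounted Cumulative Gain (NDCG) and Reciprocal Rank (RR) [3]. A sampled loss may fail to do so. The main theorem of Xu et al. [1, Theorems 4.3 and 4.4, Appendix C] estimates how often this happens for Noise Contrastive Estimation (NCE), NEGative sampling (NEG), Importance Sampling (IS) and Scaled Cross-Entropy (SCE).

Their argument is elementary. However, it splits the sample into a whole number of groups, which forces a rounding step for SCE, and that step goes in the wrong direction.

In this work, we replace the groups by a single random subsample. The contributions are as follows:

- **One paragraph proves the theorem.** A failing sample has at most $t-1$ high-scoring draws, for a suitable $t$. Keeping a random $1/t$ fraction of the sample loses all of them with probability at least $1/t$. Failure is therefore at most $t$ times as likely as seeing no such draw in the smaller sample.
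- **The printed SCE bound needs a correction.** For NDCG and an integer weight $\alpha$, it is valid exactly when $\alpha$ divides $2^m$ or $2^m-1$, where $m$ is the rank parameter of [1]. This excludes the weight $\alpha=100$ used there.
- **The printed SCE exponent survives for $1\le\alpha\le2^m$.** In this range, the same argument shows that it suffices to drop the factor $1/\alpha$ in front.

## 2 Related Work

**Losses and ranking metrics.** Bruch et al. [3] related full cross-entropy to NDCG and RR. Xu et al. [1] treated sampled losses by counting high-scoring draws. This count, and the deterministic inequalities (1) below, are their idea. Their tail estimate is a grouping argument credited to [6], and the resulting proof is the simplest earlier one we know. Their later paper [2] states the SCE bound with a ceiling, so that form of the correction is also theirs. Di Teodoro et al. [4] give related probabilistic bounds for other sampled losses. Rendle [5] uses the binomial law of the sampled rank to study evaluation.

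**Random subsampling** is a classical device. The closest uses are: 1) Clarkson and Shor [7] count geometric configurations with few conflicts through those with no conflict in a random subset; 2) Impagliazzo and Kabanets [8] derive Chernoff bounds from the probability that a random subset of trials all succeed; 3) Linial and Luria [9] give the version with subsets of fixed size, which is the nearest to ours. We claim no novelty for the device. Our observation is that it yields the bounds of [1] directly, with their exact constants. No result of the cited works is assumed.

## 3 Preliminaries

Fix real scores $s_v$ on a finite item set $\mathcal I$, and a target $v_+$ of rank $r_+=|\{v:s_v\ge s_{v_+}\}|$. Let $L$ be the reciprocal of the metric:

$$
L=\log_2(1+r_+)\ \text{ for NDCG},\qquad L=r_+\ \text{ for RR}.
$$

Draw $K\ge1$ items $v_1,\dots,v_K$ independently and uniformly from $\mathcal I$. The sample *fails* for a loss $\ell$ if $e^\ell<L$, and $F$ denotes this event. Its complement is the desired inequality $-\log\mathrm{NDCG}(r_+)\le\ell$, or $-\log\mathrm{RR}(r_+)\le\ell$.

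Table 1 defines the losses of [1, Table 1] in exponentiated form. Here $\alpha\ge1$ is real, $s'_v=s_v-c-\log(K/|\mathcal I|)$ for a constant $c$, and

$$
\mathcal S_+=\{v:s_v\ge0\},\qquad \mathcal S'_+=\{v:s'_v\ge0\}.
$$

**Table 1.** The losses, their *hard* items, the fraction $p$ of hard items, and an increasing function $g$.

| Loss | $e^\ell$ | $v$ is hard if | $p$ | $g(x)$ |
|---|---|---|---|---|
| NCE | $(1+e^{-s'_{v_+}})\prod_i(1+e^{s'_{v_i}})$ | $s'_v\ge0$ | $\lvert\mathcal S'_+\rvert/\lvert\mathcal I\rvert$ | $2^x$ |
| NEG | $(1+e^{-s_{v_+}})\prod_i(1+e^{s_{v_i}})$ | $s_v\ge0$ | $\lvert\mathcal S_+\rvert/\lvert\mathcal I\rvert$ | $2^x$ |
| IS | $\sum_i e^{s_{v_i}-s_{v_+}}$ | $s_v\ge s_{v_+}$ | $r_+/\lvert\mathcal I\rvert$ | $x$ |
| SCE | $1+\alpha\sum_i e^{s_{v_i}-s_{v_+}}$ | $s_v\ge s_{v_+}$ | $r_+/\lvert\mathcal I\rvert$ | $1+\alpha x$ |

Let $\xi$ be the number of hard draws, counting repetitions. In the products, every factor exceeds 1 and a hard draw contributes a factor of at least 2. In the sums, every term is positive and a hard draw contributes at least 1. Hence

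$$
e^\ell\ge g(\xi).\tag{1}
$$

The hypotheses of [1] are $r_+\le2^{2^m}-1$ for NDCG and $r_+\le2^m$ for RR. Both say that $L\le2^m$. We use the convention $0^0=1$.

## 4 The Role of Subsampling in Bounding Ranking Metrics

This section 1) states one bound for all four losses and 2) examines the printed SCE bound. The proofs are in Appendix A. The main result needs only Section 3 and Appendix A.1.

### 4.1 One Bound for Four Losses

**Theorem 4.1.** *Take any loss in Table 1 and either metric. If a real number $t\ge1$ satisfies $g(\lfloor t\rfloor)\ge L$, then*

$$
\mathbb P(F)\le t\,(1-p)^{\lfloor K/t\rfloor}.
$$

Substituting $t=m$ for NCE and NEG, $t=2^m$ for IS, and $t=k$ below for SCE gives the theorem of [1], with its SCE clause corrected.

**Corollary 4.2.** *Suppose $L\le2^m$ for an integer $m\ge1$, and put $k=\lceil(2^m-1)/\alpha\rceil$. Then $\log L\le\ell$ holds with probability at least*

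$$
\begin{cases}
1-m\,(1-|\mathcal S'_+|/|\mathcal I|)^{\lfloor K/m\rfloor}&\text{for NCE},\\
1-m\,(1-|\mathcal S_+|/|\mathcal I|)^{\lfloor K/m\rfloor}&\text{for NEG},\\
1-2^m(1-r_+/|\mathcal I|)^{\lfloor K/2^m\rfloor}&\text{for IS},\\
1-k\,(1-r_+/|\mathcal I|)^{\lfloor K/k\rfloor}&\text{for SCE}.
\end{cases}
$$

The first three lines are exactly those of [1]. Three observations complete the comparison:

1. The SCE clause printed in [1] asserts that $L\le2^m$ implies
$$
\mathbb P(F)\le\frac{2^m}{\alpha}\,(1-p)^{\lfloor\alpha K/2^m\rfloor}.\tag{2}
$$
If the interval $[2^m-1,2^m]$ contains an integer multiple of $\alpha$, then $1+\alpha\lfloor2^m/\alpha\rfloor\ge2^m$. In that case, (2) is Theorem 4.1 with $t=2^m/\alpha$.
2. The later version [2, Theorem 2] assumes $r_+\le2^m-1$ for NDCG, that is, $L\le m$. It is Theorem 4.1 with $t=\lceil m/\alpha\rceil$.
3. If $m=0$ is allowed, then $L=1$. The NCE and NEG formulas are undefined, SCE never fails, and the IS bound is the case $t=1$.

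### 4.2 Revisiting Scaled Cross-Entropy

The derivation of (2) in [1] identifies the events $\xi\ge2^m/\alpha$ and $\xi\ge\lfloor2^m/\alpha\rfloor$. Since $\xi$ is an integer, a ceiling is needed. The exact worst case shows that this affects the statement as well as its proof.

**Proposition 4.3.** *Fix $|\mathcal I|$, $r_+$, $K$, $\alpha$ and the metric. The maximum failure probability of SCE over all scores is*

$$
\mathbb P(1+\alpha\xi<L),\qquad \xi\sim\mathrm{Binomial}(K,p).
$$

*If $1<L\le1+\alpha$, this equals $(1-p)^K$, so Theorem 4.1 with $t=1$ is attained.*

Call (2) *valid for $(m,\alpha)$* if it holds for every catalogue, every $K$, and all scores with $L\le2^m$.

**Proposition 4.4.** *Let $m\ge1$ be an integer.*

*(a) If $\alpha>2^m$, then (2) is invalid for both metrics.*

*(b) For NDCG and integer $\alpha$, (2) is valid if and only if $\alpha$ divides $2^m$ or $2^m-1$.*

Thus, for NDCG and integer weights, Theorem 4.1 proves (2) for every pair $(m,\alpha)$ for which it is valid. Subsampling also recovers much of (2) without a divisibility condition.

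**Proposition 4.5.** *For SCE and either metric, if $L\le2^m$ and $1\le\alpha\le2^m$, then*

$$
\mathbb P(F)\le2^m(1-p)^{\lfloor\alpha K/2^m\rfloor}.
$$

*If also $2^m\ge7\alpha$ and $\alpha K\ge2^{m+1}$, the leading factor $2^m$ can be replaced by $6$. In particular, (2) then holds.*

We do not classify all valid pairs for non-integer weights or for RR. Proposition 4.3 reduces any particular choice of parameters to a binomial sum.

### 4.3 Proof Complexity

The four loss lemmas of [1] become the single observation (1). This is a condensation of their idea. The change of method lies in the probabilistic step.

The earlier proof partitions the draws, finds a group without a hard draw by pigeonhole, and takes a union bound over groups. It then fits the resulting integer-threshold lemma to each loss, which for SCE involves comparing nested floors.

Our proof takes one union bound, over the hard draws of a failing sample. It needs no partition, pigeonhole step or binomial tail lemma. Since $1/t$ is a sampling rate, $t$ may be real, and every case follows by substitution.

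## 5 A Numerical Example

**Setup.** Take the parameters used in [1] for the Beauty dataset: $|\mathcal I|=12101$, $K=500$ and $\alpha=100$. Give the target and two other items score $0$, and all remaining items score $-11$. Then $r_+=3$ and $L=2$ for NDCG, so $m=1$ is admissible.

**The printed bound overstates the success probability.** One hard draw gives $e^\ell\ge101$. With none, $e^\ell=1+50000\,e^{-11}<2$. SCE therefore succeeds with probability exactly

$$
1-(1-3/12101)^{500}\approx0.117.
$$

Corollary 4.2 gives this very value, whereas (2) promises more than $0.9999$. The example concerns only the probability estimate and does not affect the experimental findings of [1].

## 6 Conclusion

A single random subsample proves the bounds of Xu et al. for NCE, NEG and IS, under both NDCG and RR. The same argument gives a correct SCE bound for every weight. At $\alpha=100$, that bound is the exact worst case for NDCG at every rank $2\le r_+<2^{101}$.

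## References

[1] C. Xu, Z. Zhu, J. Wang, J. Wang, W. Zhang. Understanding the role of cross-entropy loss in fairly evaluating large language model-based recommendation. arXiv:2402.06216, 2024.

[2] C. Xu, Z. Zhu, M. Yu, J. Wang, J. Wang, W. Zhang. Are LLM-based recommenders already the best? Simple scaled cross-entropy unleashes the potential of traditional sequential recommenders. arXiv:2408.14238, 2024.

[3] S. Bruch, X. Wang, M. Bendersky, M. Najork. An analysis of the softmax cross entropy loss for learning-to-rank with binary relevance. *ICTIR*, 2019.

[4] G. Di Teodoro, F. Siciliano, N. Tonellotto, F. Silvestri. A theoretical analysis of recommendation loss functions under negative sampling. arXiv:2411.07770, 2024.

[5] S. Rendle. Evaluation metrics for item recommendation under sampling. arXiv:1912.02263, 2019.

[6] Upper bound on binomial distribution. Mathematics Stack Exchange, question 3626472, as cited in [1].

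[7] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4:387–421, 1989.

[8] R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. *APPROX-RANDOM*, 617–631, 2010.

[9] N. Linial, Z. Luria. Chernoff's inequality: a very elementary proof. arXiv:1403.7739, 2014.

## A Proofs

### A.1 Proof of Theorem 4.1

A failing sample has $g(\xi)\le e^\ell<L\le g(\lfloor t\rfloor)$, so it has at most $t-1$ hard draws. Keep a uniformly random set of $n=\lfloor K/t\rfloor$ of the $K$ positions, chosen independently of the sample. Each position is kept with probability $n/K\le1/t$. For any fixed failing sample, the probability of keeping no hard draw is therefore at least $1-(t-1)/t=1/t$. Unconditionally, the kept draws are $n$ independent uniform items. Hence

$$
(1-p)^n=\mathbb P(\text{no hard draw is kept})\ge\mathbb P(F)/t.\qquad\blacksquare
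$$

**Remark.** For uniform sampling without replacement, the equality in the display becomes "$\ge$", and the theorem is unchanged.

### A.2 Proof of Proposition 4.3

By (1), failure implies $1+\alpha\xi<L$. Conversely, give score $0$ to $r_+$ items including the target, and score $-B<0$ to all others. Then

$$
e^\ell=1+\alpha\xi+\alpha(K-\xi)e^{-B}.
$$

Since $\xi$ takes finitely many values, $F=\{1+\alpha\xi<L\}$ for all large $B$. If $1<L\le1+\alpha$, this event is $\{\xi=0\}$. $\blacksquare$

### A.3 Proof of Proposition 4.4

Put $N=2^m$ and $t=N/\alpha$, and use the scores from Appendix A.2.

**(a)** Take $r_+=2<|\mathcal I|$, so that $1<L\le2$ for both metrics. Since $t<1$,

$$
\mathbb P(F)=(1-p)^K>t\,(1-p)^{\lfloor K/t\rfloor}.
$$

**(b)** Sufficiency is the first observation after Corollary 4.2. For necessity, suppose that $\alpha$ divides neither $N-1$ nor $N$. Then $K=\lceil(N-1)/\alpha\rceil$ satisfies

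$$
\alpha(K-1)<N-1,\qquad \alpha K\ge N+1.
$$

Take $|\mathcal I|=2^N$ and $r_+=2^N-1$, so that $L=N$ and $\varepsilon:=1-p=2^{-N}$. As $N^2-1\le2^N$, we have

$$
(K-1)\varepsilon<(N-1)2^{-N}\le\frac1{N+1}.
$$

Every sample with $\xi=K-1$ fails, so

$$
\mathbb P(F)\ge K\varepsilon(1-\varepsilon)^{K-1}\ge K\varepsilon\bigl(1-(K-1)\varepsilon\bigr)>K\varepsilon\,\frac N{N+1}\ge t\varepsilon.
$$

But $K>t$, so the right side of (2) is at most $t\varepsilon$. $\blacksquare$

### A.4 Proof of Proposition 4.5

Repeat Appendix A.1 with $t=2^m/\alpha\ge1$ and $n=\lfloor K/t\rfloor$. A fixed failing sample has $\xi<(2^m-1)/\alpha$. It keeps no hard draw with probability at least $1-\xi/t>2^{-m}$, which proves the first claim.

Under the extra hypotheses, $t\ge7$ and $n\ge2$. For $0\le i<n$, we have $K-i>n(t-1)\ge6nt/7$, while $\xi<t$. Choosing the kept positions one at a time, the probability of keeping no hard draw is

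$$
\prod_{i=0}^{n-1}\Bigl(1-\frac{\xi}{K-i}\Bigr)\ge\Bigl(1-\frac7{6n}\Bigr)^n\ge\Bigl(1-\frac7{12}\Bigr)^2>\frac16.
$$

The middle step is Bernoulli's inequality with exponent $n/2\ge1$. Hence $\mathbb P(F)\le6(1-p)^n\le t(1-p)^n$. $\blacksquare$
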